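\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}

\newcommand{\Zz}{{\mathbb Z}}
\newcommand{\cc}{{\mathcal C}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\GR}{{\rm GR}}
\newcommand{\PG}{{\rm PG}}
\newcommand{\GL}{{\rm GL}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Generalised bent functions with a prime alphabet\\ over an arbitrary modulus, and their codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical generalised bent functions on $\Zz_Q^m$ use roots of unity belonging to every prime factor of $Q$. We prove that any one prime factor suffices. Let $A$ be a finite abelian group and $p$ a prime dividing $|A|$. For every $k$, there are perfect nonlinear functions $A^m\to\Zz_p^k$ for all large $m$ in an arithmetic progression. For all large $m$ in another progression, there are exponentially many functions $A^m\to\Zz_p$ with pairwise bent differences. It follows that a bent function $\Zz_Q^m\to\Zz_h$ exists for some $m$ if and only if $h$ is not a prime power coprime to $Q$. The functions give asymptotically optimal codebooks for every $Q$ and optimal codebooks for every even $Q$.

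{\bf Keywords}: generalised bent function, perfect nonlinear function, relative difference set, codebook, Welch bound.
\end{abstract}

\section{Introduction}

A collection $\cc$ of $N$ unit vectors in $\mathbb C^K$ is called an $(N,K)$ codebook. Its quality is measured by $I_{\max}(\cc)$, the largest modulus of an inner product of two different codewords. Welch \cite{Welch} gave a lower bound for this quantity. Many codebooks which reach or approach it come from functions with a flat Fourier spectrum, that is, from bent functions.

Kumar, Scholtz and Welch \cite{KSW} introduced generalised bent functions $\Zz_Q^m\to\Zz_Q$. Wang, Yan, Wu and Zhao \cite{WYWZ} used the multiples $af$ of one such function to build a codebook for every modulus $Q$. The multiplier must stay below the smallest prime factor $p_{\min}$ of $Q$, because $af$ ceases to be bent as soon as its alphabet shrinks. This suggests a basic question. Can a function on $\Zz_Q^m$ be bent when its alphabet omits some of the primes dividing $Q$? Equivalently, for which $h$ is there a $\Zz_Q^m$-invariant Butson Hadamard matrix over the $h$-th roots of unity? A recent account of such existence problems is given in \cite{YD}.

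Do Duc and Schmidt \cite{DS} treated alphabets involving all the primes of the domain. Alphabets involving at least two primes admit vanishing sums of all large lengths, and are covered by Do Duc \cite{DoDuc}. The difficult case is a prime alphabet $\Zz_p$ on a group which is not a $p$-group. For $p=2$ this is the problem of abelian Hadamard difference sets. Here Turyn \cite{Turyn}, Xia \cite{Xia}, Wilson and Xiang \cite{WX} and Chen \cite{Chen} brought in all odd primes, with elementary abelian Sylow subgroups for the primes greater than $3$; see also \cite{DJ,Schmidt}. For odd $p$, the published constructions known to us \cite{DJM,LLM,Feng} require $p$ to be a Mersenne prime. Feng and Xiang \cite{FX} discuss the scarcity of the corresponding relative difference sets.

This paper removes the restrictions on the primes and on the exponent of the group, at the cost of taking many variables. For a nontrivial finite abelian group $A$ and any prime $p$ dividing $|A|$, we obtain the following.
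\begin{enumerate}
\item[(1)] Suitable powers $A^m$ carry perfect nonlinear functions onto $\Zz_p^k$, for every $k$ (Theorem \ref{thm-pn}). Thus every finite abelian group is a direct factor of an abelian group containing a semiregular relative difference set with forbidden subgroup $\Zz_p^k$.
\item[(2)] The alphabets of bent functions on powers of $A$ are completely determined (Theorem \ref{thm-alph}).
\item[(3)] There are families of functions $A^m\to\Zz_p$ with pairwise bent differences whose size is exponential in $m$ (Theorem \ref{thm-fam}).
\end{enumerate}
Table \ref{tab1} compares these results with earlier ones.

\begin{table}[!htbp]
\caption{\small Bent and perfect nonlinear functions on abelian groups}
\label{tab1}
\centering\small
\begin{tabular}{|l|l|l|p{6.2cm}|}
\hline
References & Domain & Range & Constraints\\ \hline
\cite{KSW} & $\Zz_Q^m$ & $\Zz_Q$ & $m$ even or $Q\not\equiv2\pmod 4$\\ \hline
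\cite{DS} & any $G$ & $\Zz_h$ & $h$ divisible by a suitable power of every prime factor of $|G|$\\ \hline
\cite{DoDuc} & $\Zz_{\ell^e}^{2r}$ & $\Zz_h$ & $\ell^r$ a sum of prime factors of $h$\\ \hline
\cite{Chen,DJ} & order $4u^2$ & $\Zz_2$ & $u=2^a3^bw^2$, Sylow subgroups elementary for primes greater than $3$\\ \hline
\cite{DJM,LLM} & order $\ell^{2t}(\ell+1)$ & order $\ell+1$ & $\ell=2$ or $\ell$ a Mersenne prime\\ \hline
Theorem \ref{thm-pn} & $A^m$, any $A$ & $\Zz_p^k$ & $p$ any prime factor of $|A|$, any $k$, $m$ a large multiple of $m_0(p^k)$\\ \hline
\end{tabular}
\end{table}

The proofs assemble functions from pieces with disjoint spectra, in the manner of McFarland \cite{McF} and of the building sets of Davis and Jedwab \cite{DJ}. The pieces are related to Dillon's partial spreads \cite{Dillon}, and our product rule is modelled on that of Turyn \cite{Turyn}. The new ingredient is Theorem \ref{thm-array}. It provides, over every Galois ring with a suitable residue field, a collection of pieces which can be sorted both into partitions of the group and into partitions of its dual.

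Section 2 fixes the notation and proves the composition rules. Section 3 treats the primes other than $p$. Section 4 treats $p$ itself and proves the main theorems. Section 5 derives the codebooks, and Section 6 states what remains open.

\section{Preliminaries}

All groups are finite and abelian, $\xi_h=e^{2\pi i/h}$, and $\varphi$ is Euler's function. For $F:G\to\mathbb C$ and a character $\eta\in\widehat G$, put
$$
\widehat F(\eta)=|G|^{-1/2}\sum_{x\in G}F(x)\overline{\eta(x)}.
$$
A function $f:G\to\Zz_h$ is \emph{bent} if the transform of $\xi_h^{f}$ has modulus $1$ everywhere. A function $f:G\to E$ is \emph{perfect nonlinear} if the same holds for $\chi\circ f$, for every nontrivial character $\chi$ of $E$. Equivalently, for each $y\ne0$ the difference $f(x+y)-f(x)$ takes all values equally often. The graph of $f$ is then a $(|G|,|E|,|G|,|G|/|E|)$ relative difference set in $G\times E$.

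\begin{lem}[\cite{Welch}]\label{lem-welch}
Every $(N,K)$ codebook $\cc$ with $N>K$ satisfies
$I_{\max}(\cc)\ge I_W=\sqrt{\frac{N-K}{(N-1)K}}$.
\end{lem}

\begin{lem}[{\cite[Theorem 4.3]{DoDuc}}]\label{lem-doduc}
Let $\ell$ be a prime. If $\ell^r$ is a nonnegative integer combination of the prime factors of $h$, then there is a bent function $\Zz_{\ell^e}^{2r}\to\Zz_h$ for every $e\ge1$.
\end{lem}

We use the following standard facts on the Galois ring $R=\GR(\ell^e,r)$; see \cite{Wan}. Its additive group is $\Zz_{\ell^e}^r$, its ideals are the $\ell^iR$, and its residue field has $s=\ell^r$ elements. Let $v(c)$ be the largest $i\le e$ with $c\in\ell^iR$. The Teichm\"uller set $\mathcal T$ contains $0$ and represents $R/\ell R$, and every element is uniquely $\sum_{i<e}\omega_i\ell^i$ with digits $\omega_i\in\mathcal T$. There is an additive character $\psi$ such that the maps $x\mapsto\psi(cx)$, $c\in R$, are all the additive characters. A vector of a free $R$-module is \emph{primitive} if it is nonzero modulo $\ell$. Vectors which are linearly independent modulo $\ell$ extend to a basis.

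Now fix a group $E$ and a nonempty set $\cX$ of nontrivial characters of $E$. For $S\subseteq G$ and $u:S\to E$, let $u_\chi$ be $\chi\circ u$ extended by zero. We call $u$ a \emph{block} with \emph{support} $S$ if $|\widehat{u_\chi}|$ takes only the values $0$ and $1$, for each $\chi\in\cX$. The set on which it equals $1$ is the \emph{spectrum}. It may depend on $\chi$, and every statement about spectra is meant for each $\chi\in\cX$ separately. The empty block is allowed. Two facts are immediate.
\begin{enumerate}
\item[(B1)] A union of blocks with disjoint supports and disjoint spectra is a block.
\item[(B2)] If $u$ and $u'$ are blocks on $G$ and $H$, then $(u\oplus u')(x,y)=u(x)+u'(y)$ is a block on $G\times H$. Its support and spectrum are the products of those of $u$ and $u'$.
\end{enumerate}

An \emph{array of order $t$} on $G$ is a $t\times t$ matrix $(u_{ij})$ of blocks such that the supports in each row partition $G$ and the spectra in each column partition $\widehat G$. It is \emph{rectangular} if the support of $u_{ij}$ is independent of $i$ and its spectrum is independent of $j$. When $\cX$ consists of all nontrivial characters, an array of order $1$ is a perfect nonlinear function.

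\begin{lem}\label{lem-comp}
Suppose that $G$ and $H$ have arrays of order $t$. Then so does $G\times H$. If the array on $H$ is rectangular, then $G\times H$ also has an array of order $1$.
\end{lem}

\begin{proof}
Let the arrays be $(u_{ij})$ and $(u'_{ij})$, and put $u''_{ik}=\bigcup_j u_{ij}\oplus u'_{jk}$. Given $i$ and $(x,y)$, exactly one $j$ has $x$ in the support of $u_{ij}$, and then exactly one $k$ has $y$ in the support of $u'_{jk}$. Given $k$ and $(\eta,\eta')$, exactly one $j$ has $\eta'$ in the spectrum of $u'_{jk}$, and then exactly one $i$ has $\eta$ in the spectrum of $u_{ij}$. By (B1) and (B2), $(u''_{ik})$ is an array.

In the rectangular case, $u'_{ji}$ has support $S_i$ and spectrum $S_j^*$, where the $S_i$ partition $H$ and the $S_j^*$ partition $\widehat H$. Consider the $t^2$ blocks $u_{ij}\oplus u'_{ji}$. For fixed $i$ their supports partition $G\times S_i$. For fixed $j$ their spectra partition $\widehat G\times S_j^*$. Their union is therefore an array of order $1$.
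\end{proof}

\section{The construction of arrays over Galois rings}\label{S3}

Call an integer $h\ge2$ \emph{balanced} if there are $\nu_1,\dots,\nu_h\in E$ with $\sum_i\chi(\nu_i)=0$ for all $\chi\in\cX$. Throughout this section we are given integers $d\ge2$ and $n$ with $d\mid n$. The multiples of $d$ which are at least $n$ are called \emph{admissible}. We assume that
\begin{equation}\label{hyp1}
\text{every admissible integer is balanced.}
\end{equation}
We also fix $R=\GR(\ell^e,r)$ such that $s=\ell^r$ satisfies
\begin{equation}\label{hyp2}
s\equiv1\pmod d,\qquad s>2nd^2.
\end{equation}

\begin{thm}\label{thm-array}
Under \eqref{hyp1} and \eqref{hyp2}, the group $W=R^d\times R^d$ has an array of order $t$ whenever $n^2\mid t$ and $t\ge|W|^{4d+11}$.
\end{thm}

The proof needs some geometric preparation.

\begin{lem}\label{lem-pg}
The points of $\PG(d-1,s)$ can be partitioned into collinear sets whose sizes are multiples of $d$ and at least $2n$.
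\end{lem}

\begin{proof}
Choose a hyperplane $H$ and a point $O\notin H$. Write $H$ as a disjoint union of affine spaces of dimensions $0,\dots,d-2$, and pick origins $h_1,\dots,h_{d-1}$ in them. The lines through these origins partition $H\setminus\{h_1,\dots,h_{d-1}\}$ into collinear sets of size $s-1$. We take all these sets.

For $2\le i\le d-1$, choose a set $S_i$ of $2n-1$ points on the line $h_1h_i$, avoiding $h_1$ and $h_i$. Form a list containing each $S_i\cup\{h_i\}$ once and each $S_i\cup\{h_1\}$ exactly $d-1$ times. The list has $d(d-2)$ members. Modulo $d$, it covers each of $h_2,\dots,h_{d-1}$ once, the point $h_1$ exactly $(d-2)(d-1)\equiv2$ times, and every other point zero times.

Let $S$ be a member of the list, and choose a point $c\notin S$ on the line containing $S$. In the plane spanned by $O$ and $S$, there are $s-1$ lines through $c$ which neither contain $O$ nor lie in $H$. They meet the lines $Ox$, $x\in S$, in $s-1$ pairwise disjoint collinear sets of size $2n$, all disjoint from $H\cup\{O\}$. Since $s-1\ge2nd^2$, we can successively select one such set for each member of the list so that the selected sets are disjoint. We take these sets too.

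On each line $Ox$ with $x\in H$, we have now used at most $d^2$ of the $s$ points other than $O$. Their number is $2$ modulo $d$ if $x=h_1$, and $1$ modulo $d$ otherwise. Take the unused points of each such line as one more set, assigning $O$ to the line $Oh_1$. These sets have size divisible by $d$ and at least $s-d^2\ge2n$.
\end{proof}

Let $V$ be a free $R$-module. For a primitive $x\in V$ and $0\le j<e$, define the \emph{ray}
$$
[x]_j=\{cx:v(c)<e-j\}.
$$
A \emph{fan of level $j$} is a set $F=\{z+a_iz':1\le i\le h\}$, where $h$ is admissible, $z$ and $z'$ are independent modulo $\ell$, and $v(a_i-a_k)=j$ for all $i\ne k$. An equation $c(z+a_iz')=c'(z+a_kz')$ with $i\neq k$ holds exactly when $c=c'\in\ell^{e-j}R$. Hence each point of $\bigcup_{x\in F}Rx$ lies on exactly one or on all of the lines $Rx$. The points of the first kind form the \emph{support}
$$
\supp F=\bigsqcup_{x\in F}[x]_j .
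$$
A subset of a fan which has admissible size is a fan of the same level. A fan is \emph{large} if it has at least $2n$ members.

The orbits of the unit group $R^*$ on $V\setminus\{0\}$ are the sets $O_j(x)=R^*\ell^{e-1-j}x$, and $[x]_j=O_j(x)\sqcup\dots\sqcup O_{e-1}(x)$. The \emph{cone} over $O_j(x)$ is
$$
\Gamma_j(x)=\{w\in V:\ell^iw\in O_j(x)\text{ for some }i\ge0\}.
$$

\begin{lem}\label{lem-cone}
Each set $\Gamma_j(x)\setminus[x]_j$ is a disjoint union of supports of large fans. The same holds for $R^d\setminus\{0\}$.
\end{lem}

\begin{proof}
We use downward induction on $j$. For $j=e-1$ the set is empty. Let $j<e-1$ and write $V=Rx\oplus Y$. The vectors $w$ with $\ell w\in O_j(x)$ form the orbits $O_{j+1}(x+\ell^{j+1}y)$, one for each class $y\in Y/\ell Y$. Therefore
$$
\Gamma_j(x)=O_j(x)\sqcup\bigsqcup_{y\in Y/\ell Y}\Gamma_{j+1}(x+\ell^{j+1}y).
$$
Represent the zero class by $0$, and the other classes by a disjoint union of sets $\{\omega y:\omega\in\mathcal T\setminus\{0\}\}$. By induction, each cone on the right consists of the ray $[x+\ell^{j+1}y]_{j+1}$ and supports of large fans. The ray with $y=0$ combines with $O_j(x)$ to give $[x]_j$. The other rays make up the supports of the fans $\{x+\ell^{j+1}\omega y:\omega\in\mathcal T\setminus\{0\}\}$, which have level $j+1$ and size $s-1$.

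The set $R^d\setminus\{0\}$ is the disjoint union of the cones $\Gamma_0(x)$, one for each point of $\PG(d-1,s)$. A collinear set from Lemma \ref{lem-pg} which is a whole line can be split into two sets of sizes $2n$ and $s+1-2n$. So we may assume that each set misses a point $\bar z'$ of its line. Its points then have the form $\bar z+\bar a_i\bar z'$, and it lifts to a large fan of level $0$. These fans supply one ray in each cone, and the first assertion covers the rest.
\end{proof}

\begin{lem}\label{lem-strip}
Let $0\le j<e$ and $\Omega_j=\{(c,y)\in R^2:v(c)<e-j\}$. There are a set $\Pi_j$ of primitive vectors $\pi=(\pi_1,\pi_2)$ with $j_\pi:=j+v(\pi_1)<e$, and two families $\mathcal F_j$ and $\mathcal I_j$ of fans in $R^2$, with the following properties.
\begin{enumerate}
\item[(1)] The rays $[\pi]_{j_\pi}$, $\pi\in\Pi_j$, and the supports of the fans in $\mathcal F_j$ partition $\Omega_j$.
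\item[(2)] Each $I\in\mathcal I_j$ is an $n$-subset of $\Pi_j$, and its level equals $j_\pi$ for all $\pi\in I$. Each $\pi\in\Pi_j$ lies in exactly $n$ members of $\mathcal I_j$.
\end{enumerate}
\end{lem}

\begin{proof}
A vector $w$ lies in $\Omega_j$ if and only if some $\ell^iw$ has first coordinate of valuation exactly $e-1-j$, and then $i$ is unique. So $\Omega_j$ is the disjoint union of the cones over the orbits of such vectors. These orbits are the $O_{j_\pi}(\pi)$, without repetition, where $\pi$ runs through the set $\Pi_j$ of all vectors
$$
\Big(1,\ \sum_{i=0}^{j}\omega_i\ell^i\Big)
\qquad\text{and}\qquad
\Big(\sum_{i=h}^{j+h}\omega_i\ell^i,\ 1\Big)\quad(1\le h\le e-1-j,\ \omega_h\ne0),
$$
with $\omega_i\in\mathcal T$. Lemma \ref{lem-cone} now gives $\mathcal F_j$.

Put two vectors of the same type, with the same $h$, in one class if they differ only in their last digit. A class has $s$ or $s-1$ members, and any $n$ of them form a fan of level $j_\pi$. Order each class cyclically, and let $\mathcal I_j$ consist of all sets of $n$ consecutive members.
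\end{proof}

We next turn fans into blocks. Equip $W$ with the alternating form
$$
\langle(x,y),(x',y')\rangle=x\cdot y'-y\cdot x',
$$
and identify $\widehat W$ with $W$ through $\psi(\langle\cdot,\cdot\rangle)$. A \emph{flat} is a free direct summand $U$ of $W$ of rank $d$. Its orthogonal $U^\perp$ is a flat, and $\widehat{1_U}=1_{U^\perp}$. A \emph{star} is a set of flats $\{\lambda^{-1}(Rx):x\in F\}$, where $\lambda:W\to R^{d+1}$ is a linear surjection and $F$ is a fan. Its support is $\lambda^{-1}(\supp F)$, the set of points lying in exactly one of its flats. Flats and stars are called \emph{tiles}, a flat being its own support. The \emph{dual} $X^\perp$ of a tile $X$ is obtained by replacing each flat with its orthogonal.

\begin{lem}\label{lem-tile}
The dual of a tile $X$ is a tile in the same orbit of $\GL(W)$. Moreover, $\supp X$ carries a block with spectrum $\supp X^\perp$.
\end{lem}

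\begin{proof}
For a flat, the first assertion is clear and any constant function is the required block. In a suitable basis $e_1,\dots,e_{2d}$, with dual basis $e_1^*,\dots,e_{2d}^*$, the flats of a star and their orthogonals are
\begin{align*}
U_i&=R(e_1+a_ie_2)+Re_3+\dots+Re_{d+1},\\
U_i^\perp&=R(e_2^*-a_ie_1^*)+Re_{d+2}^*+\dots+Re_{2d}^*.
\end{align*}
The two families have the same form with the same $a_i$, which proves the first assertion. Choose $\nu_i\in E$ by \eqref{hyp1}, and let $u=\nu_i$ on $U_i\cap\supp X$. Since $\sum_i\chi(\nu_i)=0$, we have
$$
u_\chi=\sum_i\chi(\nu_i)1_{U_i},\qquad \widehat{u_\chi}=\sum_i\chi(\nu_i)1_{U_i^\perp}.
$$
The last sum has modulus $1$ on $\supp X^\perp$ and vanishes elsewhere.
\end{proof}

A \emph{tiling} of a subset of $W$ is a set of tiles whose supports partition it. We regard it as an element of the free abelian group on the tiles, and extend $\perp$ linearly. The \emph{weight} of an integer combination of tilings is the sum of its coefficients. Its \emph{length} is the sum of their absolute values.

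\begin{lem}\label{lem-signed}
There is an integer combination $P$ of tilings of $W$, of weight $n^2$ and length at most $|W|^5$, such that $P^\perp=P$.
\end{lem}

\begin{proof}
Write $w=|W|$. For primitive $z,b\in R^d$, put
$$
\iota_z:R^2\to R^{d+1},\ (c,y)\mapsto(cz,y),\qquad
\lambda_b:W\to R^{d+1},\ (x,y)\mapsto(x,b\cdot y).
$$
For primitive $\pi\in R^2$, consider the flat
$$
U(z,b,\pi)=\lambda_b^{-1}(R\,\iota_z(\pi))=\{(cz,y):(c,b\cdot y)\in R\pi\}.
$$
If $(cz,y)\in U(z,b,\pi)$ and $(c'b,y')\in U(b,z,\pi)$, their product is $c(z\cdot y')-c'(b\cdot y)$. This is the determinant of two multiples of $\pi$, so it is zero. Comparing sizes gives $U(z,b,\pi)^\perp=U(b,z,\pi)$.

A fan $F$ in $R^2$ gives the star $F(z,b)=\{U(z,b,\pi):\pi\in F\}$. With the notation of Lemma \ref{lem-strip}, set
$$
X_j(z,b)=n\sum_{F\in\mathcal F_j}F(z,b)+\sum_{I\in\mathcal I_j}I(z,b).
$$
Then
\begin{equation}\label{eq-dual}
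X_j(z,b)^\perp=X_j(b,z).
\end{equation}
We proceed in three steps.

(1) Let $\beta=\{z_0+a_iz'\}$ be a fan of level $j$ in $R^d$, let $\Lambda_\beta=\supp\beta\times R^d$, and let $b$ be primitive. We claim that
$$
Y(\beta,b)=\sum_{z\in\beta}X_j(z,b)
$$
is a combination of tilings of $\Lambda_\beta$ of weight $n$ and length at most $3w$.

For $\pi\in\Pi_j$, the vectors
$$
\iota_{z_0+a_iz'}(\pi)=(\pi_1z_0,\pi_2)+\pi_1a_i(z',0)
$$
form a fan of level $j_\pi$. Hence $H_\pi=\{U(z,b,\pi):z\in\beta\}$ is a star with support $\bigsqcup_{z\in\beta}\lambda_b^{-1}\iota_z([\pi]_{j_\pi})$. Since $\Lambda_\beta=\bigsqcup_{z\in\beta}\lambda_b^{-1}\iota_z(\Omega_j)$, Lemma \ref{lem-strip}(1) shows that
$$
D=\sum_{\pi\in\Pi_j}H_\pi+\sum_{z\in\beta}\sum_{F\in\mathcal F_j}F(z,b)
$$
is a tiling of $\Lambda_\beta$. For $I\in\mathcal I_j$, the sets $\lambda_b^{-1}\iota_z([\pi]_{j_\pi})$ with $(z,\pi)\in\beta\times I$ can be grouped by $z$ instead of by $\pi$. This gives another tiling
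$$
D_I=D-\sum_{\pi\in I}H_\pi+\sum_{z\in\beta}I(z,b).
$$
By Lemma \ref{lem-strip}(2), $nD+\sum_{I\in\mathcal I_j}(D_I-D)=Y(\beta,b)$, as claimed.

(2) Suppose that $\beta$ is large. We claim that
$$
P_\beta=n\sum_{z\in\beta}X_j(z,z)
$$
is a combination of tilings of $\Lambda_\beta$ of weight $n^2$ and length at most $10w^3$.

Fix a primitive $b_0$ and put $\delta(z,b)=X_j(z,b)-X_j(z,b_0)$. If $J$ is an $n$-subset of $\beta$, then $J$ and $\beta\setminus J$ are both fans. By step (1),
$$
\sum_{z\in J}\delta(z,b)=Y(J,b)-Y(J,b_0)
$$
is a combination of tilings of $\Lambda_J$ of weight $0$ and length at most $6w$. Adding one fixed tiling of $\Lambda_{\beta\setminus J}$ to each of these tilings turns them into tilings of $\Lambda_\beta$, and does not change the combination.

Given $z\in\beta$, choose an $(n+1)$-subset $J'\subseteq\beta$ containing $z$. The indicator functions satisfy
$$
n\,1_{\{z\}}=\sum_{y\in J'}1_{J'\setminus\{y\}}-n\,1_{J'\setminus\{z\}}.
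$$
So $n\delta(z,b)$ is a combination of tilings of $\Lambda_\beta$ of weight $0$ and length at most $6w^2$. The claim follows from $P_\beta=nY(\beta,b_0)+\sum_{z\in\beta}n\delta(z,z)$.

(3) By Lemma \ref{lem-cone}, there is a family $\mathcal B$ of large fans whose supports partition $R^d\setminus\{0\}$. Then $W$ is the disjoint union of the flat $L=\{0\}\times R^d$ and the sets $\Lambda_\beta$, $\beta\in\mathcal B$. Put
$$
P=n^2L+\sum_{\beta\in\mathcal B}P_\beta .
$$
From $L^\perp=L$ and \eqref{eq-dual} we get $P^\perp=P$. Fix a tiling $D_\beta$ of each $\Lambda_\beta$ and let $T=L+\sum_\beta D_\beta$. Then $P=n^2T+\sum_\beta(P_\beta-n^2D_\beta)$. For any tiling $D'$ of $\Lambda_\beta$, the element $D'-D_\beta$ is the difference of the tilings $T-D_\beta+D'$ and $T$ of $W$. Hence $P$ is a combination of tilings of $W$ of weight $n^2$ and length at most $n^2+20w^4\le w^5$.
\end{proof}

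It remains to remove the negative coefficients. We add many copies of a symmetric solution, a device familiar from design theory \cite{Wilson}.

\begin{proof}[Proof of Theorem \ref{thm-array}]
Write $P=\sum_{i=1}^{\kappa}\pm T^{(i)}$ with $\kappa\le|W|^5$, and let
$$
S=\sum_{i=1}^{\kappa}\ \sum_{g\in\GL(W)}gT^{(i)}.
$$
This is a sum of $\mu=\kappa|\GL(W)|\le|W|^{2d+5}$ tilings. We have $(gX)^\perp=(g^*)^{-1}X^\perp$, where $g^*$ is the adjoint of $g$. Together with Lemma \ref{lem-tile}, this gives $S^\perp=S$.

Write $t/n^2=\alpha+\mu\gamma$ with $0\le\alpha<\mu$. The bound on $t$ gives $t/n^2\ge\mu^2$, so $\gamma\ge\mu>\alpha$. The negative terms of $\alpha P$ are therefore cancelled by terms of $n^2\gamma S$ with $g=1$. Thus $\alpha P+n^2\gamma S$ is a sum of $t$ tilings $T_1,\dots,T_t$, and
$$
T_1+\dots+T_t=T_1^\perp+\dots+T_t^\perp .
$$
Match the occurrences of each tile on the two sides. Give an occurrence the label $(i,j)$ if it belongs to $T_i$ on the left and to $T_j^\perp$ on the right, and attach to it the block of Lemma \ref{lem-tile}. For fixed $i$ the supports partition $W$. For fixed $j$ the spectra are the supports of the tiles of $T_j$, so they also partition $W$. By (B1), the unions $u_{ij}$ of the blocks labelled $(i,j)$ form an array.
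\end{proof}

\section{The construction of bent functions}\label{S4}

To apply Lemma \ref{lem-comp}, we need a rectangular array on a $p$-group. The blocks of type (2) below are a variant, in several variables, of a construction of Leung and Ma \cite{LM}.

\begin{lem}\label{lem-rect}
Let $E=\Zz_p^k$ and let $\cX$ consist of all its nontrivial characters. For all $a,g\ge1$, the group $\Zz_{p^a}^{2kg}$ has a rectangular array of order $p^{k(g-1)}$.
\end{lem}

\begin{proof}
Put $q=p^k$, $t=q^{g-1}$ and $R=\GR(p^a,k)$. Identify the group with $R^g\times R^g$, its characters with $(x,y)\mapsto\psi(\zeta\cdot x+\eta\cdot y)$, and $E$ with $p^{a-1}R$. Each $\chi\in\cX$ has the form $\nu\mapsto\psi(c_\chi\nu)$ with $c_\chi\in R^*$.

Partition $R^g$ into cells as follows. The cells of class $1$ are the $q^g$ single points of $p^{a-1}R^g$. For $2\le j\le a$, the cells of class $j$ are the $R^*$-orbits of vectors of additive order $p^j$. There are $q^{(j-1)(g-1)}(q^g-1)/(q-1)$ of these. So the number of cells in each class is divisible by $t$. We show that any two cells $Z,Z'$ of the same class admit a block with support $Z\times R^g$ and spectrum $R^g\times c_\chi Z'$.

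(1) If $Z=\{z\}$ and $Z'=\{b\}$ have class $1$, take $u(z,y)=b\cdot y$.

(2) Let $Z=R^*z$ and $Z'=R^*b$ have class $j\ge2$, and put $I=p^{a-j}R$. Choose $\theta:I\to E$ which is bijective on every coset of $p^{a-1}R$. Define
$$
u(cz,y)=\theta(c^{-1}\,b\cdot y),\qquad c\in(R/p^jR)^*,\ y\in R^g.
$$
Expand $\chi(\theta(x))=\sum_{\rho\in R/p^jR}\gamma_\rho\psi(\rho x)$ for $x\in I$. Since $\chi\circ\theta$ sums to zero on each coset of $p^{a-1}R$, we have $\gamma_\rho=0$ unless $\rho$ is a unit. Now
$$
\widehat{u_\chi}(\zeta,\eta)=|R|^{-g}\sum_{c,\rho}\gamma_\rho\,\psi(-c\,\zeta\cdot z)\sum_{y\in R^g}\psi\big((\rho c^{-1}b-\eta)\cdot y\big).
$$
This vanishes unless $\eta=c_0b$ for a unit $c_0$. In that case only $c=\rho c_0^{-1}$ contributes, and the value is $\chi(\theta(-c_0^{-1}\zeta\cdot z))$. So $u$ is a block with spectrum $R^g\times Z'=R^g\times c_\chi Z'$.

Divide each class into $t$-tuples of cells $(Z_1,\dots,Z_t)$. Let $u_{ij}$ be the union, over all tuples, of the blocks belonging to $(Z,Z')=(Z_j,Z_i)$. Then $(u_{ij})$ is a rectangular array.
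\end{proof}

For $n=p^k$, let $r$ be the least multiple of $k\varphi(n)$ with $2^r>2n^3$, and put $m_0(n)=2nr$.

\begin{thm}\label{thm-pn}
Let $p$ be a prime, $k\ge1$ and $A$ a finite abelian group. Let $m$ denote a positive multiple of $m_0(p^k)$.
\begin{enumerate}
\item[(1)] If $p\nmid|A|$, there is $g_0$, depending only on $p^k$ and the exponent of $A$, such that a perfect nonlinear function $A^m\times\Zz_p^{2kg}\to\Zz_p^k$ exists for every $m$ and every $g\ge g_0$.
\item[(2)] If $p$ divides $|A|$, a perfect nonlinear function $A^m\to\Zz_p^k$ exists for every sufficiently large $m$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $E$ and $\cX$ as in Lemma \ref{lem-rect}, and put $d=n=p^k$. Listing each element of $E$ equally often proves \eqref{hyp1}. For every prime $\ell\ne p$, the choice of $r$ gives \eqref{hyp2}. By Theorem \ref{thm-array}, the group $\Zz_{\ell^e}^{m_0}$ has an array of order $t=n^{g-1}$ once $g$ is large in terms of $n$ and $\ell^e$. Let $A'$ be the subgroup of $A$ formed by the elements of order prime to $p$. By Lemma \ref{lem-comp}, $A'^m$ has an array of order $t$ for every $m$ and every $g\ge g_0$, with $g_0$ as in the statement.

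For (1), combine this array with the rectangular array on $\Zz_p^{2kg}$, using Lemma \ref{lem-comp}. For (2), take $g=m/(2k)$. The Sylow $p$-subgroup of $A^m$ is a nonempty product of groups $\Zz_{p^a}^{m}$, each of which has a rectangular array of order $t$. Set one factor aside. The product of $A'^m$ and the other factors has an array of order $t$, and the last assertion of Lemma \ref{lem-comp} applies.
\end{proof}

\begin{thm}\label{thm-alph}
Let $A$ be a nontrivial finite abelian group and $h\ge2$. A bent function $A^m\to\Zz_h$ exists for some $m\ge1$ if and only if $h$ is not a prime power coprime to $|A|$.
\end{thm}

\begin{proof}
If $h$ has two different prime factors, every large integer is a nonnegative combination of them. Lemma \ref{lem-doduc} then applies, with one large $r$, to every cyclic factor of $A$ of prime power order. The direct sum of the resulting functions is bent on $A^{2r}$.

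Now let $h$ be a power of a prime $p$. If $p$ divides $|A|$, use Theorem \ref{thm-pn}(2) with $k=1$ and embed $\Zz_p$ in $\Zz_h$. Conversely, a bent function satisfies $\sum_x\xi_h^{f(x+y)-f(x)}=0$ for $y\ne0$. Reducing modulo $1-\xi_h$ shows that $p$ divides $|A|^m$.
\end{proof}

The components $a\cdot f$ of a perfect nonlinear function form a group of $p^k$ functions with pairwise bent differences. Much larger families exist if they are not required to be groups.

\begin{thm}\label{thm-fam}
Let $A$ be a finite abelian group and $p$ a prime dividing $|A|$. There are $c>1$ and $m_1$ such that, for every sufficiently large multiple $m$ of $m_1$, there are at least $c^m$ functions $A^m\to\Zz_p$ whose pairwise differences are bent.
\end{thm}

\begin{proof}
Fix a prime $u\ne p$ and put $m_0=m_0(p)$. By Theorem \ref{thm-pn}(1), there is a power $d\ge p$ of $p$ such that, for every $j\ge1$, some group of order $du^{jm_0}$ has a perfect nonlinear function onto $\Zz_p$. Put $m_1=2d\varphi(d)$. All implied constants below depend only on $A$ and $p$.

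Let $M=p^k\ge du^{m_0}$, where $k$ will be chosen later. Take $E=\Zz_p^M$, with coordinates indexed by $\Zz_p^k$, and let $\cX$ consist of the characters $\nu\mapsto\xi_p^{\nu_a-\nu_b}$ with $a\ne b$. The coordinates of an array of order $1$ are then $M$ functions with pairwise bent differences. The homomorphism
$$
\sigma:\Zz_p^k\to E,\qquad \sigma(x)=(a\cdot x)_{a\in\Zz_p^k},
$$
pulls each member of $\cX$ back to a nontrivial character. In particular $M$ is balanced.

Let $u'$ be the least power of $u^{m_0}$ which is at least $M$. Take a perfect nonlinear $f:G\to\Zz_p$ with $|G|=du'$, and $M$ distinct elements $y_a\in G$. The vectors $(f(x+y_a))_a$, $x\in G$, show that $du'$ is balanced. Sums of balanced integers are balanced, and $\gcd(u',M)=1$. Hence every multiple of $d$ which is at least $du'M$ is balanced. Since $du'M\le du^{m_0}M^2\le M^3$, condition \eqref{hyp1} holds with $n=M^3$.

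Let $r_1$ be the least multiple of $\varphi(d)$ with $2^{r_1}>2nd^2$, so that $r_1=O(k)$. Let $\Zz_{\ell^e}$ be a factor of $A$ with $\ell\ne p$. Every multiple $r$ of $\varphi(d)$ in $[r_1,2r_1]$ satisfies \eqref{hyp2}, and $\Zz_{\ell^e}^{2dr}$ has order $M^{O(1)}$. By Theorem \ref{thm-array}, there is an integer $C\ge6$, independent of $k$, such that all these groups have arrays of order $t=M^C$. Enlarging $C$, we may also assume $dr_1\le Ck$.

Given a large multiple $m$ of $m_1$, choose $k=\lfloor m/(2C+4)\rfloor$. Then $m/(2d)$ is a multiple of $\varphi(d)$ and is at least $r_1$. It is therefore a sum of integers $r$ as above. By Lemma \ref{lem-comp}, $\Zz_{\ell^e}^m$ has an array of order $t$.

For a factor $\Zz_{p^a}$ of $A$, write $m=2k(C+1)+2k'$, where $k'\ge k$. Lemma \ref{lem-rect} with $g=C+1$ gives a rectangular array of order $t$ on $\Zz_{p^a}^{2k(C+1)}$, with values in $\Zz_p^k$. With $g=1$ it gives a perfect nonlinear function $\Zz_{p^a}^{2k'}\to\Zz_p^{k'}$, which we project onto $\Zz_p^k$. Add this function to every entry as in (B2), and apply $\sigma$. The result is a rectangular array of order $t$ on $\Zz_{p^a}^m$ for $E$ and $\cX$.

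Lemma \ref{lem-comp} now gives an array of order $1$ on $A^m$. Since $M=p^{\lfloor m/(2C+4)\rfloor}$, the theorem follows.
\end{proof}

\begin{rem}
In general, Theorem \ref{thm-pn} needs a divisibility condition on $m$, and the families of Theorem \ref{thm-fam} cannot be groups. This follows from McFarland's sub-difference set argument \cite{McF2}. Let $Q=\ell^eQ'$ with $\ell\nmid Q'$ and $p\mid Q'$, and suppose that some power of $\ell$ is $-1$ modulo $Q'$. Let $f:\Zz_{Q'}^m\times\Zz_{\ell^e}^m\to\Zz_p^k$ be perfect nonlinear. The primes above $\ell$ in $\Zz[\xi_{Q'}]$ are unramified and fixed by conjugation. So $\rho=\ell^{em/2}$ is an integer which divides every element of modulus $Q^{m/2}$. By Fourier inversion on $\Zz_{Q'}^m\times\Zz_p^k$, the number of $y$ with $f(x,y)=\nu$ is $\rho\,c_{x,\nu}$ for an integer $c_{x,\nu}$.

For $\chi\ne1$, the sum $g_\chi(x)=\sum_\nu c_{x,\nu}\chi(\nu)$ is congruent to $\rho$ modulo $1-\xi_p$. Hence $\prod_{\chi\ne1}g_\chi(x)$ is a nonzero integer, and $\sum_{\chi\ne1}|g_\chi(x)|^2\ge p^k-1$. By Parseval's identity, equality holds on average over $x$, and therefore for every $x$. Thus $p^k\sum_\nu c_{x,\nu}^2=\rho^2+p^k-1$. So $p^k$ divides $\ell^{em}-1$, which forces $p^k=O(m)$ for fixed $Q$.
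\end{rem}

\section{The resulting codebooks}

The passages from bent functions and from difference sets to codebooks are standard \cite{WYWZ,XZG}. We record what they give for our functions.

\begin{thm}\label{thm-cb1}
Let $p$ be a prime factor of $Q$, and let $f_1,\dots,f_M:\Zz_Q^m\to\Zz_p$ have pairwise bent differences. Let $\cc$ consist of the standard basis of $\mathbb C^{Q^m}$ and the vectors
$$
\mathbf c_{a,b}=Q^{-m/2}\big(\xi_p^{f_a(x)}\xi_Q^{b\cdot x}\big)_{x\in\Zz_Q^m},\qquad 1\le a\le M,\ b\in\Zz_Q^m.
$$
Then $\cc$ is an $((M+1)Q^m,Q^m)$ codebook with $I_{\max}(\cc)=Q^{-m/2}$, and
$$
\frac{I_{\max}(\cc)}{I_W}=\sqrt{1+\frac1M-\frac1{MQ^m}}.
$$
\end{thm}

\begin{proof}
For fixed $a$, the vectors $\mathbf c_{a,b}$ are orthonormal and their entries have modulus $Q^{-m/2}$. For $a\ne a'$, the inner product of $\mathbf c_{a,b}$ and $\mathbf c_{a',b'}$ is $Q^{-m/2}$ times a Fourier coefficient of $\xi_p^{f_a-f_{a'}}$. This gives $I_{\max}(\cc)$, and Lemma \ref{lem-welch} gives the ratio.
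\end{proof}

With the functions of Theorem \ref{thm-fam}, the ratio tends to $1$ exponentially fast in $m$, for each fixed $Q$. Theorem \ref{thm-pn} with $k=1$ gives a codebook generated by the multiples of a single bent function, as in \cite{WYWZ}, in which $M$ may be the largest prime factor of $Q$. The pairs $(N,K)$ obtained here also arise from tensor products of prime power constructions. The new feature is that all the generating functions take values in $\Zz_p$.

For even $Q$, the Welch bound can be met exactly.

\begin{thm}\label{thm-cb2}
Let $Q$ be even, let $m$ be a sufficiently large multiple of $m_0(2)$, and put $N=Q^m$ and $K=(N-\sqrt N)/2$. There is a $K$-subset $D$ of $\Zz_Q^m$ such that the vectors $K^{-1/2}(\xi_Q^{b\cdot x})_{x\in D}$, $b\in\Zz_Q^m$, form an $(N,K)$ codebook with $I_{\max}=I_W$.
\end{thm}

\begin{proof}
Theorem \ref{thm-pn} gives a bent function $f:\Zz_Q^m\to\Zz_2$. After adding a constant, we may assume $\sum_x(-1)^{f(x)}=\sqrt N$. Then $D=f^{-1}(1)$ has $K$ elements, and every nontrivial character sum over $D$ has modulus $\sqrt N/2$. So $I_{\max}^2=N/(4K^2)$. This equals $I_W^2$ because $4K(N-K)=N(N-1)$.
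\end{proof}

The set $D$ is a Hadamard difference set in $\Zz_Q^m$. Its Sylow subgroups of odd order may have any exponent, as the case $Q=2\cdot5^e$ illustrates.

\section{Concluding remarks}

We have shown that one prime factor of $Q$ is enough to serve as the alphabet of bent functions on $\Zz_Q^m$, of perfect nonlinear functions with an arbitrarily large elementary abelian range, and of exponentially large families with bent differences. This determines the alphabets which occur for some number of variables.

Two problems are not settled here. First, we have not determined the exact set of possible $m$, and our constants are far from optimal. Second, we do not know whether a perfect nonlinear function $\Zz_Q^m\to\Zz_Q$ can exist when $Q$ is not a prime power. Theorem \ref{thm-array} applies to ranges of any order prime to $\ell$, but the rectangular arrays of Lemma \ref{lem-rect} are available only for one prime at a time.

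\end{document}
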